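\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\obl}{\mathsf{obl}}
\newcommand{\perm}{\mathsf{perm}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\sub}{\mathrm{Sub}}
\newcommand{\Jargs}{\mathit{JArgs}}
\newcommand{\Rargs}{\mathit{RArgs}}

\begin{document}

\title{Weak Permission from a Single Supported Obligation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak permission theorem of Governatori and Rotolo: under their wp-semantics, if two rules for opposite obligations have justified premises, then both weak permissions are justified. The proof treats one obligation at a time and needs neither a reduction of the attack graph nor a fixed-point theorem. We also observe that their semantics, as printed, is not conflict-free. Deleting one alternative from the definition of acceptability makes it so, and our proof applies with or without that alternative.
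\end{abstract}

\section{Introduction}
\label{sec:intro}

A body of norms can allow an action by saying so, or merely by failing to forbid it. The second kind of permission is called \emph{weak}. It matters most when norms clash. If one norm requires $a$, another forbids it, and neither has priority, a sceptical reasoner establishes neither duty, and should therefore regard both $a$ and $\neg a$ as weakly permitted.

Dung's grounded semantics \cite{Dung} does not give this answer when weak permissions are treated as default arguments attacked by the contrary obligations. Governatori and Rotolo \cite{GR} introduced the \emph{wp-semantics} to obtain it. Their main result \cite[Theorem~4]{GR} is the following; its terms are defined in Section~\ref{sec:background}.
\begin{quote}
\textbf{Weak permission theorem.} Suppose that $l$ is a wp-conflictual literal of a Deontic Argumentation Theory, and that the arguments for $\obl(l)$ and for $\obl(\non l)$ have only wp-justified proper subarguments. Then both $\perm_w(l)$ and $\perm_w(\non l)$ are wp-justified.
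\end{quote}

We prove this directly from the definitions. The simplification comes from leaving the conflict out: \emph{one} argument for $\obl(l)$ with justified proper subarguments already justifies $\perm_w(l)$, whatever else the theory contains. Using this fact twice gives the theorem, even without its hypothesis on subarguments.

Section~\ref{sec:challenges} describes the obstacles a proof has to deal with, and Section~\ref{sec:background} gives the definitions. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:discussion} takes up the separate question of conflict-freeness. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:summary} concludes.

\section{Challenges in Justifying Weak Permission}
\label{sec:challenges}

The proof in \cite{GR} picks one argument for each of the two obligations. It assumes, without loss of generality, that their premises are unattacked, and lists four remaining attacks. Each weak permission then has a single attacker, which the other obligation rejects. This reasoning is carried out on the limit of an iterative construction. The fixed-point character of that limit is argued beforehand, by an induction with cases for each kind of argument and each status, followed by the Knaster--Tarski theorem \cite[proof of Theorem~2]{GR}.

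The reduction to four attacks is not proved there, and a theory can be far from that shape.

\begin{example}
\label{ex:many}
Take no facts and the rules
\begin{gather*}
{}\Rightarrow p \qquad {}\Rightarrow q \qquad {}\Rightarrow\neg q \qquad q\Rightarrow\neg p\\
p\Rightarrow\obl(a) \qquad p\Rightarrow\obl(\neg a) \qquad \obl(\neg a)\Rightarrow\obl(\neg a).
\end{gather*}
The premise $p$ of the conflicting norms is attacked, although it will turn out to be justified. The last rule can be repeated at will, so infinitely many arguments attack the weak permission of $a$.
\end{example}

To complete the reduction, one would have to show that discarding arguments and attacks does not affect the outcome. To work with the limit, one would have to show that a fixed point is reached after $\omega$ steps, which monotonicity alone does not ensure on an infinite set. Both tasks can be avoided. All attackers of a weak permission have the same conclusion, so a single argument rejects all of them at one finite stage.

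\section{Deontic Arguments and the wp-Semantics}
\label{sec:background}

The definitions in this section are those of \cite{GR}. A \emph{literal} is an atom or a negated atom, and $\non l$ is the complement of the literal $l$. The \emph{deontic literals} are $\obl(l)$, $\perm(l)$ and $\perm_w(l)$, read as obligation, strong permission and weak permission. A \emph{rule} is an expression $a_1,\dots,a_k\Rightarrow c$, with $k\geq0$, made of literals and deontic literals, in which $c$ is not a weak permission. A \emph{Deontic Argumentation Theory} consists of a finite set of literals, its \emph{facts}, and a finite set of rules. We fix such a theory.

\begin{definition}[Argument]
Arguments $A$, and their conclusions $C(A)$, are generated inductively as follows.
\begin{enumerate}
\item For each literal $l$, $\perm_w(l)$ is an argument with conclusion $\perm_w(l)$.
\item Each fact $a$ is an argument with conclusion $a$.
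\item If $A_1,\dots,A_k$ are arguments and $C(A_1),\dots,C(A_k)\Rightarrow c$ is a rule, then $A_1,\dots,A_k\Rightarrow c$ is an argument with conclusion $c$.
\item If $B$ is an argument with conclusion $\obl(l)$, then $B\Rightarrow\perm(l)$ is an argument with conclusion $\perm(l)$.
\end{enumerate}
Arguments of the first kind are \emph{imaginary}, and all others are \emph{natural}. The finite set $\sub(A)$ of \emph{subarguments} consists of $A$ and all the arguments used, at any depth, to build it. Those other than $A$ are \emph{proper}.
\end{definition}

\begin{definition}[Attack]
\label{def:attack}
$A$ \emph{attacks} $B$ iff one of the following holds for some literal $l$ and some $B'\in\sub(B)$:
\begin{enumerate}
\item $B=\perm_w(l)$ and $C(A)=\obl(\non l)$;
\item $C(B')=l$ and $C(A)=\non l$;
\item $C(B')\in\{\obl(l),\perm(l)\}$ and $C(A)=\obl(\non l)$;
\item $C(B')=\obl(l)$ and $C(A)=\perm(\non l)$.
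\end{enumerate}
\end{definition}

\begin{definition}[Support, Undercut, Rejection, Acceptability]
\label{def:status}
Let $R$ and $S$ be sets of arguments. $S$ \emph{supports} $A$ iff it contains all proper subarguments of $A$. $S$ \emph{undercuts} $A$ iff it supports an attacker of a proper natural subargument of $A$.

$A$ is \emph{wp-rejected} by $R$ and $S$ iff one of the following holds:
\begin{itemize}
\item[\textup{(R1)}] $A$ is imaginary and has an attacker in $S$;
\item[\textup{(R2)}] $A$ is natural and has a proper subargument in $R$;
\item[\textup{(R3)}] $A$ is natural and has an attacker supported by $S$.
\end{itemize}
$A$ is \emph{wp-acceptable} by $R$ and $S$ iff one of the following holds:
\begin{itemize}
\item[\textup{(A1)}] $A$ is imaginary and each of its attackers is wp-rejected by $R$ and $S$;
\item[\textup{(A2)}] $A$ is natural, $S$ supports $A$, and each attacker of $A$ is undercut by $S$ or belongs to $R$.
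\end{itemize}
\end{definition}

\begin{definition}[wp-Semantics]
Put $J_0=R_0=\emptyset$. Let $J_{n+1}$ and $R_{n+1}$ be the sets of arguments that are, respectively, wp-acceptable and wp-rejected by $R_n$ and $J_n$. The \emph{wp-extension} is the pair
\[
(\Jargs,\Rargs)=\Bigl(\bigcup_n J_n,\ \bigcup_n R_n\Bigr).
\]
The members of $\Jargs$, and their conclusions, are \emph{wp-justified}.
\end{definition}

The recursion involves no choice, so the wp-extension is unique.

\begin{definition}[wp-Conflictual]
A literal $l$ is \emph{wp-conflictual} iff the theory has a rule with head $\obl(l)$ and a rule with head $\obl(\non l)$ such that every premise of either rule is the conclusion of a wp-justified argument.
\end{definition}

\section{A Direct Proof for Weak Permission}
\label{sec:proof}

\begin{theorem}
\label{thm:one}
In any Deontic Argumentation Theory, if $\Jargs$ supports an argument $A$ with conclusion $\obl(l)$, then $\perm_w(l)$ is wp-justified.
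\end{theorem}

\begin{proof}
The conditions of Definition~\ref{def:status} only ever require membership in $R$ or $S$, never non-membership, so they remain true when these sets grow. Since $J_0=R_0=\emptyset$, induction gives $J_n\subseteq J_{n+1}$ and $R_n\subseteq R_{n+1}$ for all $n$. As $\sub(A)$ is finite, some $J_n$ therefore supports $A$.

Let $B$ be any attacker of $\perm_w(l)$. Only clause~1 of Definition~\ref{def:attack} can apply, so $C(B)=\obl(\non l)$. Thus $B$ is natural, and $A$ attacks $B$ by clause~3. By (R3), $B$ is wp-rejected by $R_n$ and $J_n$. By (A1), $\perm_w(l)\in J_{n+1}$.
\end{proof}

The weak permission theorem follows at once. Its hypotheses provide arguments for $\obl(l)$ and $\obl(\non l)$ that $\Jargs$ supports, and Theorem~\ref{thm:one} applies to each. We record the result without the hypothesis on subarguments, a form that also covers \cite[Corollary~2]{GR}.

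\begin{corollary}[Weak permission theorem]
\label{cor:main}
In any Deontic Argumentation Theory, if $l$ is wp-conflictual, then $\perm_w(l)$ and $\perm_w(\non l)$ are wp-justified.
\end{corollary}

\begin{proof}
There is an argument $A_1,\dots,A_k\Rightarrow\obl(l)$ with every $A_i\in\Jargs$. The proper subarguments of $A_i$ are in $\Jargs$ too: there are none if $A_i$ is imaginary, and (A2) requires this if $A_i$ is natural. So Theorem~\ref{thm:one} applies to $l$, and by symmetry to $\non l$.
\end{proof}

\begin{example}
In Example~\ref{ex:many}, let $P$ be the argument ${}\Rightarrow p$. Its only attacker is $({}\Rightarrow q)\Rightarrow\neg p$, which $\emptyset$ undercuts by means of ${}\Rightarrow\neg q$. Hence $P\in J_1$, and $J_1$ supports $P\Rightarrow\obl(a)$. This one argument puts all the infinitely many attackers of $\perm_w(a)$ in $R_2$, and $\perm_w(a)\in J_2$. In the same way, $P\Rightarrow\obl(\neg a)$ gives $\perm_w(\neg a)\in J_2$.
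\end{example}

\section{Discussion}
\label{sec:discussion}

The weak permission theorem says that two permissions are justified. One also expects the conflicting obligations \emph{not} to be justified. That would follow from \cite[Theorem~3]{GR}, which states that $\Jargs$ is disjoint from $\Rargs$ and is \emph{conflict-free}, meaning that no member attacks a member. We have not used that statement, and with the definitions as printed it is false.

\begin{example}
\label{ex:counter}
Take no facts and the two rules ${}\Rightarrow\obl(a)$ and ${}\Rightarrow\obl(\neg a)$. The natural arguments are
\[
A\colon{}\Rightarrow\obl(a)\qquad B\colon{}\Rightarrow\obl(\neg a)\qquad A\Rightarrow\perm(a)\qquad B\Rightarrow\perm(\neg a).
\]
Each is attacked by $A$ or by $B$, and $\emptyset$ supports both $A$ and $B$. So all four are in $R_1$. Imaginary arguments attack nothing, so every attacker of $A$ or $B$ belongs to $R_1$, and (A2) gives $A,B\in J_2$. Thus $A$ and $B$ attack each other and both lie in $\Jargs\cap\Rargs$.
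\end{example}

The cause is the alternative ``or belongs to $R$'' in (A2). We call the semantics obtained by deleting it the \emph{strict} wp-semantics. This appears to be the intended reading at that point of \cite{GR}, since the proof of Theorem~3 there takes every attacker of an accepted natural argument to be undercut. For the strict semantics the statement is true, and one descent proves it.

\begin{theorem}
\label{thm:strict}
For any Deontic Argumentation Theory, under the strict wp-semantics, $\Jargs\cap\Rargs=\emptyset$ and $\Jargs$ is conflict-free.
\end{theorem}

\begin{proof}
Suppose the sets meet, and choose $A$, $i$, $j$ with $A\in J_i\cap R_j$ and $i+j$ least. Then $i,j\geq1$. Consider the clause that puts $A$ in $R_j$.
\begin{itemize}
\item[(R1)] $A$ has an attacker in $J_{j-1}$. By (A1), that attacker is in $R_i$.
\item[(R2)] $A$ has a proper subargument in $R_{j-1}$. By (A2), it is in $J_{i-1}$.
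\item[(R3)] $J_{j-1}$ supports an attacker $B$ of $A$. By the strict (A2), $J_{i-1}$ supports an attacker of a proper natural subargument $B'$ of $B$. Then $B'\in J_{j-1}$, and $B'\in R_i$ by (R3).
\end{itemize}
Each case contradicts the minimality of $i+j$.

Now let $A\in J_{n+1}$ attack $B$. Being an attacker, $A$ is natural, so $J_n$ supports it. Hence $B\in\Rargs$, by (R3) if $B$ is natural and by (R1) if it is imaginary. By the first part, $B\notin\Jargs$.
\end{proof}

\begin{corollary}
Under the strict wp-semantics, if $l$ is wp-conflictual, then $\perm_w(l)$ and $\perm_w(\non l)$ are wp-justified, while $\obl(l)$ and $\obl(\non l)$ are not.
\end{corollary}

\begin{proof}
Section~\ref{sec:proof} uses two properties of (A2): it remains true when $R$ and $S$ grow, and it requires support. The strict (A2) has both, so the proofs there apply unchanged. They also put every argument for $\obl(l)$ or $\obl(\non l)$ in $\Rargs$, and hence outside $\Jargs$ by Theorem~\ref{thm:strict}.
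\end{proof}

Finally, some examples in \cite{GR} use a wider attack relation than the defined one: an argument for $\obl(\non l)$ also attacks every argument that has $\perm_w(l)$ as a subargument. All our proofs hold verbatim for that relation. It keeps the existing attacks, adds none on imaginary arguments, and still has only natural attackers.

\section{Related Work}
\label{sec:related}

The framework and the weak permission theorem are due to Governatori and Rotolo \cite{GR}, whose proof is the only earlier one known to us. The step in which a supported obligation rejects its rival is theirs. Our contribution is to apply it to an arbitrary attacker at a finite stage. This removes the reduction, the listing of attacks and the fixed-point theorem, and shows that the second obligation is not needed to obtain the first permission.

The notions of support and undercut, and rejection by a supported attacker, come from the argumentation semantics for Defeasible Logic of Governatori, Maher, Antoniou and Billington \cite{GMAB}. Governatori, Rotolo and Riveret \cite{GRR} had already derived weak permissions from the rejection of arguments for a prohibition.

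In Defeasible Deontic Logic, Governatori, Olivieri, Rotolo and Scannapieco \cite{GORS} observe that an unresolved conflict leaves both alternatives weakly permitted, and that obligation implies weak permission. Theorem~\ref{thm:one} is close to the second observation, but it concerns the wp-semantics and asks only that the argument for the obligation be supported.

Two general techniques used above are standard. Reading monotonicity off the positive form of a definition is familiar from inductive definitions and logic programming; see, e.g., Fitting \cite{Fitting}. The descent in Theorem~\ref{thm:strict} follows the usual way of showing, by induction on derivations, that a defeasible logic never both proves and refutes a conclusion; cf.\ Billington \cite{Billington}.

\section{Summary}
\label{sec:summary}

An argument for $\obl(l)$ attacks every attacker of $\perm_w(l)$, so the permission is accepted one stage after that argument is supported. This proves the weak permission theorem in full, for the wp-semantics as printed and for its strict variant. The printed semantics need not be conflict-free. The strict variant is, and under it neither of the two conflicting obligations is justified.

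\begin{thebibliography}{9}

\bibitem{Billington}
D.~Billington.
Defeasible logic is stable.
\emph{Journal of Logic and Computation}, 3(4):379--400, 1993.

\bibitem{Dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{Fitting}
M.~Fitting.
A Kripke--Kleene semantics for logic programs.
\emph{Journal of Logic Programming}, 2(4):295--312, 1985.

\bibitem{GMAB}
G.~Governatori, M.~J. Maher, G.~Antoniou, and D.~Billington.
Argumentation semantics for defeasible logic.
\emph{Journal of Logic and Computation}, 14(5):675--702, 2004.

\bibitem{GORS}
G.~Governatori, F.~Olivieri, A.~Rotolo, and S.~Scannapieco.
Computing strong and weak permissions in defeasible logic.
\emph{Journal of Philosophical Logic}, 42(6):799--829, 2013. arXiv:1212.0079.

\bibitem{GR}
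G.~Governatori and A.~Rotolo.
Deontic argumentation.
arXiv preprint, first posted September 2025.
A paper with the same title appears in \emph{CEUR Workshop Proceedings}, vol.~4071. Our numbering and comments refer to the arXiv text containing the Sea Watch~3 example.

\bibitem{GRR}
G.~Governatori, A.~Rotolo, and R.~Riveret.
A deontic argumentation framework based on deontic defeasible logic.
In \emph{PRIMA 2018}. Springer, 2018. doi:10.1007/978-3-030-03098-8\_33.

\end{thebibliography}

\end{document}
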